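# On Zadeh's pivot rule for random linear programs: a subexponential lower bound with worst-case tie-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower bounds for Zadeh's pivot rule that go back to Friedmann prescribe three things: a carefully engineered linear program, an initial basis, and the way in which ties are broken. We show that control over the ties alone suffices. Consider a linear program in standard form with independent standard Gaussian data, $m$ equations, and a number of variables that is polynomial in $m$ and at least $m^{100}$. Start the Simplex Algorithm at the lexicographically smallest feasible solution. We prove that, with probability $1-o(1)$, the ties of the LEAST-ENTERED rule can be broken such that at least $2^{m^{1/20}}$ pivots are performed. Hence, with worst-case tie-breaking, Zadeh's rule is superpolynomial even in the average case. The tie-breaking depends on the instance, and we only prove that it exists. The proof combines a balanced counter that tolerates arbitrarily many additional variables, a polynomial mixing bound for pivoting with random columns, and a second moment argument.

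## 1 Introduction

The running time of the Simplex method [7] depends on the *pivot rule* that selects the variable to enter the basis. Beginning with Klee and Minty [16], exponential worst-case instances have been found for most classical rules. In these instances, some variables enter the basis very often while others are neglected. Zadeh's LEAST-ENTERED rule [25] prevents this by always choosing an improving variable that has entered least often so far.

Friedmann [12] gave the first superpolynomial lower bound for this rule. Disser and Hopp [10] repaired his analysis and showed how delicate it is: both the initial policy and the order of the improving switches had to be changed. Exponential bounds were obtained by Thomas [22] for abstract cubes and by Disser, Friedmann and Hopp [9] for linear programs. These results have the same form. They exhibit an instance and an initial basis for which *some* way of breaking ties leads to a long run.

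The usual response to such constructions is that they are pathological. Parametric pivot rules need only polynomially many steps on random linear programs [1, 5, 13, 23] and on Gaussian perturbations of arbitrary ones [21]. The lower bounds of [3, 14] for perturbed programs are polynomial in the dimension and the inverse noise level. Superpolynomial bounds are known for perturbations that preserve the structure of an instance [2, 6], but these say nothing about typical programs. This leaves open whether the behavior found by Friedmann is confined to engineered instances.

***Our contribution.*** We show that it is not. Consider the linear program
$$\max\{c^\top x : Ax=b,\ x\ge 0\},\qquad A\in\mathbb R^{m\times n}. \tag{1.1}$$
Its *lexicographic basis* belongs to the feasible solution that minimizes $x_n$, then $x_{n-1}$, and so on. It does not depend on the objective.

**Theorem 1.1.** *Let $n\ge m^{100}$ be polynomially bounded in $m$, and let all entries of $A$, $b$ and $c$ be independent standard Gaussians. With probability $1-o(1)$ as $m\to\infty$, there is a way of breaking ties such that the* LEAST-ENTERED *rule, started at the lexicographic basis, performs at least $2^{m^{1/20}}$ pivots. This remains true if the constraint $\sum_j x_j\le m^{20}$ is added.*

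For this range of $n$, the program (1.1) is typically unbounded. The last sentence of the theorem shows that the lower bound does not rely on this. We have not optimized the exponents.

We are not aware of a published superpolynomial lower bound for a classical pivot rule on programs with independent Gaussian data. Since Zadeh's rule is invariant under scaling, Theorem 1.1 also applies to Gaussian perturbations of the all-zero program at every noise level. Thus no polynomial smoothed bound for standard form programs can hold for all tie-breaking rules. As in [10, 12], the tie-breaking is adversarial. In contrast to [9], we do not claim that it can be computed efficiently.

The proof has to overcome three obstacles.

1. A long run requires coincidences of superpolynomial precision, which no few columns of a random matrix exhibit. We hide them in the tableau of a small set of columns *relative to a whole basis*, and use that there are exponentially many bases.
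2. The algorithm has to reach this rare basis from a prescribed one. Zadeh's rule permits every improving path on which no variable enters twice. We obtain enough such paths by showing that pivoting with fresh random columns mixes in polynomial time.
3. The algorithm cannot simply remain in the hidden instance, because the rule insists on entering the many other improving variables. We arrange for all of them to act as near-copies of two variables of the hidden instance, so that they can be entered in every round without effect.

Several of our tools are borrowed. Balancing occurrence records by harmless pivots is Friedmann's idea [12]. Our counter uses iterated folding as in [4]. Counting sign patterns goes back to [24] and to the average-case analyses [1, 13, 23], and we combine it with the canonical path method [15]. The second moment argument is an elementary relative of the use of spread measures in [11], and it serves the same purpose as results on random subset sums [18].

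***Outline.*** Section 2 fixes notation and lists the results that we import. Section 3 presents the counter. In Section 4, we analyze pivoting with random columns. The main part is Section 5, where we find a path and a copy of the counter inside the random program. We conclude in Section 6. All proofs are deferred to Appendix A.

## 2 Preliminaries

### 2.1 Runs of Zadeh's rule

The *occurrence record* of a variable is the number of times it has entered the basis. A *run* is a sequence of pivots, each of which enters an improving variable whose record is minimal among all improving variables. Unless stated otherwise, all records are initially 0.

We repeatedly use the following observation. If two nondegenerate feasible bases differ in one variable and the second has the larger objective value, then an improving pivot leads from the first to the second. Almost surely, (1.1) is *generic*, that is, no basic value and no reduced cost of a nonbasic variable vanishes at any basis.

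We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_U$ for the orthogonal projection onto a subspace $U$. Throughout, $m$ is sufficiently large.

### 2.2 Random bases

Fix $b\ne0$. A *state* is a set $B$ of $m$ linearly independent vectors in $\mathbb R^m$ with $B^{-1}b>0$. For a matrix of $m$ standard Gaussian columns, there is almost surely exactly one way to change the signs of the columns to obtain a state. We denote the distribution of this state by $\pi$. It is $2^m$ times the Gaussian measure, restricted to states.

**Lemma 2.1.** *Let $a_1,a_2,\dots$ be independent standard Gaussian vectors, and let $\ell$ be minimal with $b\in\operatorname{cone}(a_1,\dots,a_\ell)$. Almost surely, a unique nonnegative solution on the first $\ell$ columns minimizes $x_\ell$. Its support $K$ is independent of the columns taken up to sign. Given $K$, the state $\{a_j:j\in K\}$ has distribution $\pi$. Moreover, $\Pr[\ell\le 3m]=1-o(1)$.*

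If $\ell\le n$, then $K$ is the lexicographic basis of (1.1).

### 2.3 Imported results

* **(F1)** [8] Let $G$ be a standard Gaussian $N\times q$ matrix with $N\ge q$. Each of the bounds $\|G\|\le\sqrt N+\sqrt q+t$ and $\sigma_{\min}(G)\ge\sqrt N-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$.
* **(F2)** [20] A standard Gaussian $m\times m$ matrix satisfies $\Pr[\|G^{-1}\|\ge t]\le 2.35\sqrt m/t$.
* **(F3)** [17] Suppose that a stationary reversible Markov chain satisfies $\Pr[X_0\in\mathcal A,\,X_1\notin\mathcal A]\ge\Phi\,\pi(\mathcal A)(1-\pi(\mathcal A))$ for all measurable $\mathcal A$. Then its spectral gap is at least $\Phi^2/8$.
* **(F4)** [19] Let $G$ be an $N\times d$ matrix with $N\ge d$ and independent rows of distribution $\mathcal N(0,V)$. Then $\Gamma=G^\top G$ has a density proportional to $\det(\Gamma)^{(N-d-1)/2}e^{-\operatorname{tr}(V^{-1}\Gamma)/2}$, and $(V^{-1})_{jj}/(\Gamma^{-1})_{jj}$ has distribution $\chi^2_{N-d+1}$.

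## 3 A Balanced Counter

In this section, we describe the linear program that will be hidden in (1.1). Fix $k\ge3$ and let
$$J:=100k^2,\quad H:=3kJ,\quad Y:=2^{k+5}kH,\quad W:=10kY,\quad \theta_i:=k+i\ \ (0\le i\le k).$$

The *permanent variables* are $z_0,\dots,z_k$, $\zeta$ and $u$. We abbreviate $w_i:=z_{i-1}-2^{k-i}H$. The other variables form *groups*. There is a *level group* $(i,\sigma,\tau)$ for each $i\in\{1,\dots,k\}$ and $\sigma,\tau\in\{+,-\}$, and a *balance group* $(0,\tau)$ for each $\tau\in\{+,-\}$. We call $\tau$ the *direction* of the group. A group $G$ consists of two variables $x_G^+$ and $x_G^-$, whose superscript is their *color*, and we write $x_G:=x_G^++x_G^-$.

The *counter* maximizes $u$ over nonnegative variables subject to the following $r:=4k+3$ equations:
$$x_{(i,\sigma,\tau)}=z_i-\sigma w_i+\tau(\zeta-\theta_i),\qquad z_k=J\zeta, \tag{3.1}$$
$$x_{(0,+)}-x_{(0,-)}=\beta:=Y(\zeta-\theta_0)+\sum_{\text{level groups }G}(x_G^+-x_G^-), \tag{3.2}$$
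$$u=Wz_0+\sum_{\tau,\chi}\chi\tau\,x^\chi_{(0,\tau)}. \tag{3.3}$$

The level groups are nonnegative if and only if $z_i\ge|w_i|+|\zeta-\theta_i|$ for all $i$. The algorithm will follow the curve on which these inequalities are tight.

**Lemma 3.1.** *For each $z_0\in[0,2^kH]$, the equations $z_i=|w_i|+|\zeta-\theta_i|$ and $z_k=J\zeta$ have a unique solution. It is continuous and piecewise linear in $z_0$, with $0\le\zeta\le4k$, $|w_i|\le2^{k-1}H+3k^2$ and $|d\zeta/dz_0|\le1/(J-k)$.*

*There are exactly $2^k-1$ values of $z_0$, called* folds*, at which some $w_i$ vanishes. At each fold, exactly one $w_i$ vanishes, and it changes sign. We have $\zeta<1$ at the odd-numbered folds and $\zeta>3k-1$ at the even-numbered ones. Between consecutive folds, $\zeta$ is strictly monotone.*

Thus $\zeta$ acts as a clock that sweeps back and forth across all thresholds $\theta_i$. Groups that are zero enter the basis when the clock passes their threshold. Groups that are positive keep up by changing their color, and (3.2) and (3.3) make these changes improving.

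**Theorem 3.2.** *The counter has a sequence of improving pivots through nondegenerate feasible bases that consists of $2^{k-1}-1$ rounds. In each round, every group variable enters exactly once. The permanent variables are always basic, and $x^-_{(0,-)}$ belongs to the initial basis. All subdeterminants of the system, including its right-hand side, are integers of absolute value $2^{O(k)}$.*

From now on, we write the counter as $Mx=p$ in tableau form with respect to its initial basis. We order the rows such that $x^-_{(0,-)}$ has column $e_1$ and $u$ has column $e_2$. By (3.2) and (3.3), the column of $x^-_{(0,+)}$ is then $-e_1$.

**Definition 3.3.** An *$\varepsilon$-blow-up* of the counter is a generic linear program with $r$ rows, a right-hand side within $\varepsilon$ of $p$, and the following variables.

* Each group variable has one or more *copies*, and each permanent variable has exactly one. The column and the cost of a copy are within $\varepsilon$ of those of the original.
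* One further variable $u'$ has column $e_2$ and cost 0.

The next lemma places no bound on the number of copies.

**Lemma 3.4.** *There is a constant $C_0$ such that the following holds for every $\varepsilon$-blow-up with $\varepsilon\le2^{-C_0k}$. Start at a basis consisting of copies of the initial basis of the counter, with $u'$ in place of $u$. Suppose that all occurrence records are 0 or 1, and that the copy of $u$ and at least one copy of each group variable have record 0. Then there is a run of at least $2^{k+1}$ pivots in which all variables have value at most $2^{O(k)}$.*

## 4 Pivoting with Random Columns

The *pivot walk* is the following Markov chain on states. In step $t$, draw a standard Gaussian vector $a_t$ and toss a fair coin. If the coin shows heads and the ratio test for $a_t$ finds a leaving vector in $B_{t-1}$, then $a_t$ replaces that vector, which is *discarded*. Otherwise, $B_t=B_{t-1}$ and $a_t$ itself is discarded. No objective function is involved at this point.

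**Lemma 4.1.** *The pivot walk is reversible with respect to $\pi$. If $B_0\sim\pi$, then the vectors discarded in the first $T$ steps are independent standard Gaussians, and they are independent of $B_T\sim\pi$.*

**Theorem 4.2.** *The spectral gap of the pivot walk is at least $1/(5000m^4)$.*

The proof connects two independent states by a parametric simplex path. Such a path may enter a column repeatedly, so we cannot use it as a run. It does, however, show that the walk has no bottleneck. We need two consequences.

**Lemma 4.3.** *Let $L:=m^6+2m^5$.*

1. *If $B_0\sim\pi$, then $\Pr[B_0\cap B_{m^5}\neq\emptyset]\le e^{-\Omega(m)}$.*
2. *For every state $B_0$ and every measurable set $\mathcal A$,*
$$\Pr[B_L\in\mathcal A,\ B_0\cap B_{m^5}=\emptyset,\ B_{L-m^5}\cap B_L=\emptyset]\le2\pi(\mathcal A).$$

## 5 Finding the Counter in a Random Program

We first define a distribution of *patterns*, that is, of lists of columns that lead from the initial basis into a blow-up of the counter. We then show that (1.1) contains such a list.

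### 5.1 The initial basis

Let $K$ be the lexicographic basis and $y:=A_K^{-\top}c_K$. We call $(b,K,A_K,c_K)$ the *initial data*. By Lemma 2.1 and (F2), with probability $1-o(1)$ we have
$$K\subseteq\{1,\dots,3m\},\qquad 1+|y|^2\le m^4,\qquad |b|\le m,$$
and we assume this from now on.

We *normalize* the program by replacing $c$ with $c-A^\top y$ and multiplying the equations by $(I+yy^\top)^{1/2}$. This does not affect runs. Afterwards, the columns in $K$ have cost 0 and form a state $B_0$. From now on, $b$ and $\pi$ refer to the normalized right-hand side. Let $\varphi$ denote the standard Gaussian density on $\mathbb R^m$.

**Lemma 5.1.** *The following statements hold.*

1. *Given $b$, $K$ and $y$, every set $\mathcal A$ of states satisfies $\Pr[B_0\in\mathcal A]\le\sqrt{(m+1)\pi(\mathcal A)}$.*
2. *Given the initial data, the normalized columns $(a_j,c_j)$ with $j>3m$ are independent. Their common distribution $\mu$ has density at least $\varphi(a)/(20m^2)$ wherever $|a|\le m$ and $|c|\le1/m$.*

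### 5.2 Patterns

Let
$$k:=\lfloor m^{1/20}\rfloor,\quad q:=k^2,\quad T:=m^8,\quad\lambda:=2^{-Ck},\quad D:=\operatorname{diag}(1/\lambda,1,\dots,1)\in\mathbb R^{r\times r},$$
where $C$ is a large constant. Constants hidden in $2^{O(k)}$ never depend on $C$.

Run the pivot walk from $B_0$ for $T$ steps, drawing $a_1,\dots,a_T$. Let $B:=B_T$ and $x:=B^{-1}b$, and order the columns of $B$ such that $x_1\le\dots\le x_m$. Let $Q:=\{1,\dots,q\}$, and let $U$ be the $q$-dimensional orthogonal complement of the last $m-q$ columns. Finally, let $\xi:=|(x_1,\dots,x_{r+1})|$.

We define the following *targets*, padded with zeros to length $q$:
$$h_0:=\frac1\xi\Big((x_1,\dots,x_r)-\lambda^3|x|\,D^{-1}p,\ \ x_{r+1}\Big),\qquad h_u:=\lambda^2e_2,\qquad h_v:=\lambda D^{-1}M_v .$$
Here $v$ ranges over the group variables of the counter. For each target $h_i$, draw an independent standard Gaussian vector $g_i$ and define the *special vector*
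$$s_i:=P_{U^\perp}g_i+P_U\big(B_Qh_i+\lambda^5g_i\big). \tag{5.1}$$
The first $q$ rows of $B^{-1}$ lie in $U$, so
$$(B^{-1}s_i)_Q=h_i+\lambda^5(B^{-1}P_Ug_i)_Q. \tag{5.2}$$

The *pattern* consists of $a_1,\dots,a_T$ and the special vectors, which makes $N:=T+8k+6$ vectors in total. Entering $s_0$ makes the $r$ smallest variables tiny, with values that encode $p$. The other special vectors supply the columns of the counter. After this pivot, the first tableau entry of a column $a$ is approximately
$$f(a):=(B^{-1}a)_1-\frac{x_1}{x_{r+1}}(B^{-1}a)_{r+1}.$$

**Definition 5.2.** The pattern is *good* if the following conditions hold.

* **(P1)** All vectors of $B_0$ and of the pattern have norm at most $m$. Moreover, $\|B_t^{-1}\|\le m^{13}$ for all $t$, and $x_1\ge m^{-6}|x|$.
* **(P2)** $B_t\cap B_{t+m^5}=\emptyset$ for all $t\le T-m^5$.
* **(P3)** $|P_Ug_i|\le q$ and $|P_Us_i|\le2q$ for all $i$.
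* **(P4)** $|f(a)|\ge2^{-k}$ for all discarded vectors $a$.
* **(P5)** $\xi\,|(B^{-1}s_0)_j|\le x_j/2$ for all $j>q$.

**Lemma 5.3.** *If $B_0\sim\pi$, then the pattern is good with probability at least $1-m^{-3}$.*

It remains to assign costs to a good pattern. We define nominal costs $\hat c_t$ along the walk. If $a_t$ enters, we choose $\hat c_t$ such that its reduced cost with respect to the nominal costs is $m^{-40}$. Otherwise, $\hat c_t:=0$. The actual cost of $a_t$ is uniform in $[\hat c_t-m^{-60},\hat c_t+m^{-60}]$, and the cost of each special vector is uniform in $[\frac1{2m},\frac1m]$. These choices are independent given the vectors.

We call a column $(a,c)$ *ordinary* for the pattern if $|f(a)|\ge2^{-k}$ and $|a|,|c|\le2^k$.

**Lemma 5.4.** *All costs of a good pattern lie in $[-1/m,1/m]$. Suppose that a generic program with right-hand side $b$ consists of $B_0$, a good pattern, and any number of columns that are ordinary for it. Then there is a run of at least $2^{k+1}$ pivots from $B_0$. Throughout this run, the sum of all variables is at most $m^{14}|b|$.*

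### 5.3 Patterns occur

Fix the initial data. Let $\nu$ be the distribution of the pattern with its costs, restricted to good patterns and not renormalized. A whole pattern is exponentially unlikely under $\mu^N$. The next lemma shows that no part of it is much more unlikely than its size allows.

**Lemma 5.5.** *For every set $S$ of positions in the pattern, the marginal of $\nu$ on $S$ has a density $\psi_S$ with respect to $\mu^S$ that satisfies $\int\psi_S^2\,d\mu^S\le m^{80|S|}$.*

The reason is that the special vectors are unusual only relative to the subspace $U$. By Lemma 4.3, neither $B_0$ nor a small part of the walk reveals this subspace. Since each position can be filled with one of more than $m^{91}$ columns, the second moment method now yields Theorem 1.1.

## 6 Conclusion

We have shown that Gaussian linear programs with sufficiently many variables admit runs of Zadeh's rule of length $2^{m^{1/20}}$ from the lexicographic basis. To obtain a superpolynomial lower bound with adversarial tie-breaking, it is therefore unnecessary to engineer either the instance or the initial basis. Any polynomial average-case analysis of the rule that covers these programs has to use properties of the tie-breaking.

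It remains open how the rule behaves on random programs with a natural tie-breaking rule, such as the smallest index. It would also be interesting to know whether Theorem 1.1 holds when $n$ is linear in $m$.

## A Omitted Proofs

### A.1 Proofs of Section 2

*Proof of Lemma 2.1.* Fix a set $K$ of $m$ indices with maximum $\ell'$. Let $y^\top$ be the row of $A_K^{-1}$ that belongs to $\ell'$. Consider the event
$$A_K^{-1}b>0\quad\text{and}\quad y^\top a_j<0\ \text{ for all }j<\ell',\ j\notin K.$$
Every nonnegative solution on the first $\ell'$ columns satisfies $x_{\ell'}=y^\top b-\sum_{j\notin K}(y^\top a_j)x_j$. On the event, we thus have $x_{\ell'}\ge y^\top b>0$, with equality only for the basic solution of $K$. Hence $\ell=\ell'$, and $K$ is the unique minimizer. Conversely, the optimal basis almost surely satisfies these conditions, by the optimality criterion and general position.

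Given the columns up to sign, the event prescribes the signs of the first $\ell'$ columns. Its conditional probability is therefore $2^{-\ell'}$. This proves the independence and the claim about $\pi$. It also shows that $K$ is distributed as the positions of the first $m$ heads in a sequence of fair coin tosses, which gives the last claim. ∎

### A.2 Proofs of Section 3

*Proof of Lemma 3.1.* The recursion defines $z_k$ as a nonnegative piecewise linear function that is 1-Lipschitz in $z_0$ and $k$-Lipschitz in $\zeta$. Since $J>k$, the equation $z_k=J\zeta$ has a unique solution, which is continuous and piecewise linear in $z_0$.

Fix the signs $\sigma_i$ of the $w_i$ and the signs of the $\zeta-\theta_i$. Then $z_k=\sigma_1\cdots\sigma_kz_0+\alpha\zeta+\text{const}$ with $|\alpha|\le k$, and similarly for each $w_i$. Consequently,
$$\frac{d\zeta}{dz_0}=\frac{\sigma_1\cdots\sigma_k}{J-\alpha},\qquad\Big|\frac{dw_i}{dz_0}-\sigma_1\cdots\sigma_{i-1}\Big|\le\frac k{J-k}. \tag{A.1}$$

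Let $\bar w_i$ and $\bar z_i=|\bar w_i|$ be the values obtained by omitting the terms $|\zeta-\theta_i|$. By induction, $\bar z_i$ is the distance from $z_0$ to the nearest odd multiple of $2^{k-i}H$. Both $|z_i-\bar z_i|$ and $|w_i-\bar w_i|$ are at most $\sum_{j\ge1}|\zeta-\theta_j|$. Thus $J\zeta\le H+k(\zeta+2k)$, which gives $\zeta\le4k$. Both errors are therefore at most $E:=3k^2$.

It follows that $w_i$ can vanish only within distance $E$ of an odd multiple of $2^{k-i}H$. Each point $jH$ with $0<j<2^k$ is such a multiple for exactly one $i$. On $[jH-2E,jH+2E]$, this $w_i$ changes sign and no other one vanishes. By (A.1), $w_i$ is strictly monotone there, so the interval contains exactly one fold.

At this fold, $z_k$ is within $2E$ of 0 if $j$ is odd, and within $2E$ of $H$ if $j$ is even. Since $2E<J$, the bounds on $\zeta$ follow. Monotonicity between folds follows from (A.1). ∎

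*Proof of Theorem 3.2.* On the curve of Lemma 3.1,
$$x_{(i,\sigma,\tau)}=(|w_i|-\sigma w_i)+\big(|\zeta-\theta_i|+\tau(\zeta-\theta_i)\big).$$
This is zero if and only if $\sigma w_i\ge0$ and $\tau(\zeta-\theta_i)\le0$.

A *coloring* selects one variable in each group to carry its whole value. A point of the curve and a coloring determine a solution of the counter, where we set $x_{(0,\tau)}:=\max\{\tau\beta,0\}$. The level groups sum to at most $4k\cdot2^{k+1}H=Y/4$. Hence $|\beta|\le4kY$, and $\beta$ has the sign of $\zeta-\theta_0$ whenever $|\zeta-\theta_0|>1/4$. For a fixed coloring, $\beta$ is affine while $|\zeta-\theta_0|<1$, so it has exactly one zero between consecutive folds. The objective value is $u=Wz_0+\chi\beta$, where $\chi$ is the color of the positive balance group.

Consider the curve from the first to the last fold. On it, all permanent variables are positive. Call a point a *stop* if it is a fold, if $\zeta=\theta_i$ for some $i\ge1$, or if $\beta=0$. These events never coincide.

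Between two stops, the positive variables are the $k+3$ permanent ones, $3k$ variables of level groups, and one variable of a balance group. These are $r+1$ variables. The solutions of the equations with this support form a line, because $z_0$ determines $\zeta$ and then all other variables. At a stop, exactly one of these variables vanishes. Every stop is therefore a nondegenerate feasible basis, and consecutive stops differ in one variable. Between them, $\zeta$ changes by at least $3/4$, so $z_0$ grows by at least 1 and $u$ grows by at least $W-8kY>0$.

We now describe how to move from one fold to the next. Let $\tau$ be the sign of the change of $\zeta$, and call the groups of direction $\tau$ the *active* groups. We maintain the invariant that, at the start of such a move, the color of every positive group equals its direction. Initially, we are at the first fold with this coloring.

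1. *Recolor every positive active group to $-\tau$.* The positive balance group is $(0,-\tau)$, so $u=Wz_0-\tau\beta$. Recoloring $G$ changes $\beta$ by $-2\tau x_G$ and is improving.
2. *Give the remaining active groups color $-\tau$, and follow the curve from stop to stop until the next fold.* At the old fold, both active groups of the folding level are zero. One of them enters when the fold is left. After that, each level has one zero active group, which enters when $\zeta$ passes the threshold of the level. The group $(0,\tau)$ enters when $\beta$ changes sign. No other variable enters. At the new fold, $\tau(\zeta-\theta_i)>1$ for all $i$, so all active groups are positive.
3. *Recolor $(0,\tau)$ to $\tau$, and then all other active groups.* The first pivot changes $u$ from $Wz_0-\tau\beta$ to $Wz_0+\tau\beta$, where $\tau\beta>0$. Each further pivot increases $\tau\beta$ by $2x_G$.

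Every variable of an active group has entered exactly once, and the invariant holds again. Two consecutive moves form a round, and $2^k-1$ folds give $2^{k-1}-1$ rounds.

All data are integers of size $2^{O(k)}$. Apart from the right-hand side and the columns of $z_0$ and $\zeta$, each column has at most 8 nonzero entries, all equal to $\pm1$. Hadamard's inequality gives the bound on subdeterminants. ∎

*Proof of Lemma 3.4.* By Cramer's rule, each basis in Theorem 3.2 has an inverse of norm $2^{O(k)}$ and basic values between $2^{-O(k)}$ and $2^{O(k)}$. Each pivot gains at least $2^{-O(k)}$. Replacing the variables of such a basis by arbitrary copies, or $u$ by $u'$, changes the basic values by at most $\varepsilon2^{O(k)}$. For large $C_0$, all resulting bases are thus feasible, and the strict comparisons of objective values persist.

Moreover, replacing the copy of $u$ by $u'$ in any of these bases lowers the objective value. So the first pivot can enter the copy of $u$, which has record 0, and $u'$ is never improving afterwards.

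We now follow the rounds $j=1,2,\dots$ of Theorem 3.2. When the counter enters a variable $v$ in round $j$, no copy of $v$ is basic. Consider the copies of $v$ with record $j-1$. For $j=1$ there is one by assumption, and for $j>1$ all copies qualify by induction. Each of them yields a feasible basis. These bases are pairwise adjacent, so their objective values are distinct by genericity. We enter the copies in the order of increasing objective value. All these pivots are improving.

During round $j$, every improving variable is a copy of a group variable and has record at least $j-1$. Hence the LEAST-ENTERED rule is obeyed. The number of pivots is at least $(2^{k-1}-1)(8k+4)\ge2^{k+1}$. ∎

### A.3 Proofs of Section 4

*Proof of Lemma 4.1.* The distribution of $(B,a)$, with $B\sim\pi$ and $a$ Gaussian, can be described as follows. Draw $m+1$ Gaussian vectors, mark one uniformly at random, and apply the weight $2^m$ if the unmarked vectors form a state, and 0 otherwise.

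If the nonnegative solutions on these vectors form a segment, then exactly two marks have positive weight, and a pivot exchanges them. For either outcome of the coin, the map from $(B,a)$ to the new state and the discarded vector is therefore a measure-preserving involution. This gives reversibility. Composing these maps for $T$ steps gives the second claim. ∎

*Proof of Theorem 4.2.* Fix a set $\mathcal A$ of states, and let $\Psi:=\Pr[B_0\in\mathcal A,\,B_1\notin\mathcal A]$ for $B_0\sim\pi$. Call a set of $m+1$ vectors *crossing* if its nonnegative solutions form a segment with exactly one end in $\mathcal A$. By the description above, $m+1$ Gaussian vectors are crossing with probability $2(m+1)2^{-m}\Psi$.

Let $a_1,a_2,\dots$ be independent Gaussian vectors. Let $P_{i,\ell}$ be the polyhedron of nonnegative solutions on the columns $i,\dots,\ell$. Let $\ell_i$ and $K_i$ be the last index and the state that Lemma 2.1 assigns to the sequence $a_i,a_{i+1},\dots$. By that lemma,
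$$\Pr[K_1\in\mathcal A,\ \ell_1\le3m,\ K_{3m+1}\notin\mathcal A]\ge\tfrac12\pi(\mathcal A)(1-\pi(\mathcal A)). \tag{A.2}$$

We connect $K_i$ to $K_{i+1}$ by pivots. If $a_i\notin K_i$, the two states coincide. Otherwise, for $\ell=\ell_i,\dots,\ell_{i+1}$, follow the Pareto frontier of $P_{i,\ell}$ for minimizing $x_i$ and $x_\ell$, from the end where $x_\ell$ is minimal to the end where $x_i$ is minimal. The first frontier starts at $K_i$, and the last one ends at $K_{i+1}$. For $\ell<\ell_{i+1}$, the minimum of $x_i$ on $P_{i,\ell}$ is positive. As in Lemma 2.1, it is then attained at a unique point, and this point is the start of the next frontier.

Each segment of a frontier comes from a face that minimizes a positive combination of $x_i$ and $x_\ell$. The support of this face contains $i$, $\ell$ and at least $m-1$ further indices. By duality, there is a vector $y$ with $y^\top a_\ell>0$ that is orthogonal to these further columns and satisfies $y^\top a_j\le0$ for all $i<j<\ell$. Almost surely, no $m$ columns are linearly dependent. Hence the face is an edge, its support determines $y$ up to a positive factor, and each of the remaining $\ell-i-m$ columns lies on a prescribed side of a hyperplane.

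On the event in (A.2), the support of one of these edges is crossing, for some $i\le3m$. A union bound over $i$, $\ell$ and the support bounds the probability of this by
$$3m\sum_{j\ge m-1}\binom j{m-1}2^{-(j+1-m)}\cdot2(m+1)2^{-m}\Psi=6m(m+1)\Psi,$$
where $j=\ell-i-1$. Thus (F3) applies with $\Phi=1/(24m^2)$. ∎

*Proof of Lemma 4.3.* Let $\mathcal P$ be the transition operator and $\gamma:=1/(5000m^4)$. Because of the coin, $\mathcal P$ is positive semidefinite.

1. Partition $\mathbb R^m$ into $4m$ spherical shells of equal Gaussian measure. For one shell, let $\mathcal A$ be the set of states that contain a vector of the shell. Then $\pi(\mathcal A)\le1/4$. Every function $g$ supported on $\mathcal A$ satisfies
$$\langle g,\mathcal Pg\rangle\le\|g\|_2^2-\gamma\operatorname{Var}(g)\le(1-\tfrac34\gamma)\|g\|_2^2.$$
So the walk stays in $\mathcal A$ for $m^5$ steps with probability at most $(1-\frac34\gamma)^{m^5}=e^{-\Omega(m)}$. If a vector survives, then the walk stays in one of these $4m$ sets.

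2. Let $\mathcal R$ be the kernel of $m^5$ steps, restricted to the event that no vector survives. On this event, the final state consists of $m$ of the drawn vectors. Hence $\mathcal R(B,\cdot)$ has a density $\varrho(B,\cdot)\le m^{5m}$ with respect to $\pi$. Both $\varrho(B,\cdot)$ and $\varrho(\cdot,B')$ have mean at most 1, the latter because $\pi\mathcal R\le\pi$. The density of $\mathcal R\mathcal P^{m^6}\mathcal R$ is therefore
$$\langle\varrho(B,\cdot),\mathcal P^{m^6}\varrho(\cdot,B')\rangle\le1+m^{10m}e^{-\gamma m^6}\le2.\qquad∎$$

### A.4 Proofs of Section 5

*Proof of Lemma 5.1.*

1. Substitute $c_K=A_K^\top y$. Given $y$, the density of $A_K$ on states is proportional to
$$|\det A_K|\prod_{j\in K}e^{-(|a_j|^2+(y^\top a_j)^2)/2}.$$
After normalization, $B_0$ thus has density $|\det B|/\mathbb E|\det B|$ with respect to $\pi$. Under $\pi$, the value $|\det B|$ is a product of independent variables $\chi_1,\dots,\chi_m$, with $\mathbb E\chi_i^2=i$ and $\mathbb E\chi_i\ge i/\sqrt{i+1}$. So the density has second moment at most $m+1$, and the Cauchy–Schwarz inequality gives the claim.

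2. Let $a'=(I+yy^\top)^{-1/2}a$. The density of $\mu$ at $(a,c)$ is
$$\frac{\varphi(a)\,e^{-c\,y^\top a'-c^2/2}}{\sqrt{2\pi(1+|y|^2)}}.$$
The claim follows from $|y^\top a'|\le|a|$. ∎

*Proof of Lemma 5.3.* Every $B_t$ is a Gaussian matrix up to signs and order, and so the direction of $x$ is uniform up to signs and order. By (F1), (F2) and a union bound, the conditions of (P1) on the walk fail with probability $O(m^{-4})$. When they hold, all targets have norm at most 1. Condition (P2) follows from Lemma 4.3.

For each fixed choice of the $q$ columns that form $B_Q$, the map $P_UB_Q$ is a Gaussian $q\times q$ matrix up to signs. By (F1) and a union bound over at most $m^q$ choices, $\|P_UB_Q\|\le q$ except with probability $e^{-\Omega(q^2)}$. Together with (F1) for the $g_i$, this gives (P3) and the norm bound for the special vectors.

The functional $f$ takes the value 1 on the first column of $B$, so its norm is at least $1/m$. By Lemma 4.1, (P4) then fails with probability at most $Tm2^{-k}$.

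It remains to prove (P5). Let $F:=\{q+1,\dots,m\}$ and $\Gamma:=B^\top B$. By (5.1) and (5.2),
$$(B^{-1}s_0)_F=\Gamma_{FF}^{-1}B_F^\top g_0-\Gamma_{FF}^{-1}\Gamma_{FQ}h_0+\text{(an error of norm at most }\lambda^52^{O(k)}). \tag{A.3}$$
Given $B$, the first term is a centered Gaussian with covariance $\Gamma_{FF}^{-1}$.

The probability of (P5) does not change when $b$ is rotated or scaled, so we may assume that $b$ is a standard Gaussian vector. For a Gaussian matrix $G$, the density of $G^{-1}b$ at $x$ is then proportional to $|\det G|e^{-|Gx|^2/2}$. By Bayes' rule and (F4), given $x$, the matrix $\Gamma$ is distributed as $\tilde G^\top\tilde G$, where $\tilde G$ has $m+1$ independent rows with distribution $\mathcal N(0,V)$ and $V^{-1}=I+xx^\top$. Note that $h_0$ is a function of $x$.

Block inversion gives
$$V_{FF}^{-1}=I+\frac{x_Fx_F^\top}{1+|x_Q|^2},\qquad V_{FF}^{-1}V_{FQ}=-\frac{x_Fx_Q^\top}{1+|x_Q|^2}.$$
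Given $\tilde G_F$, the rows of $\tilde G_Q$ have covariance $(I+x_Qx_Q^\top)^{-1}\preceq I$. Therefore, given $\tilde G_F$, the vector $\Gamma_{FF}^{-1}\Gamma_{FQ}h_0$ is Gaussian with mean $V_{FF}^{-1}V_{FQ}h_0$ and covariance at most $\Gamma_{FF}^{-1}$.

By (F4), applied to $\tilde G_F$, we have $(\Gamma_{FF}^{-1})_{jj}\le4(1+x_j^2/|x_Q|^2)/q$ for all $j\in F$, except with probability $me^{-\Omega(q)}$. Moreover, $0\le x_Q^\top h_0\le\xi$. So, except with probability $m^{-4}$, all $j\in F$ satisfy
$$\frac{\xi\,|(B^{-1}s_0)_j|}{x_j}\le\frac{\xi^2}{|x_Q|^2}+O\Big(\sqrt{\frac{\log m}q}\Big)\Big(\frac\xi{x_j}+\frac\xi{|x_Q|}\Big)+o(1).$$
The entries of $x$ are sorted, so $\xi^2\le(r+1)|x_Q|^2/q$ and $\xi\le\sqrt{r+1}\,x_j$. Since $r=O(k)$ and $q=k^2$, the right-hand side is $o(1)$. ∎

*Proof of Lemma 5.4.* The run has three parts.

*The walk.* With nominal costs, a pivot in step $t$ changes the dual solution by at most $m^{-40}\|B_t^{-1}\|\le m^{-27}$. The dual solution is initially 0, so its norm never exceeds $m^{-19}$. Hence $|\hat c_t|\le m^{-17}$, which proves the claim about the costs. Passing to the actual costs changes the reduced cost of a pattern vector by at most $m^{-45}$. All pivots of the walk are thus improving, and each of them enters a variable with record 0. At $B$, the reduced cost of each special vector is within $m^{-17}$ of its cost.

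*The entrance.* We enter $s_0$, which is improving and has record 0. Let $d:=B^{-1}s_0$. By (5.2), $d_Q$ is within $\lambda^52^{O(k)}$ of $h_0$. Consider the step of length $x_{r+1}/d_{r+1}=\xi(1\pm\lambda^52^{O(k)})$. It changes the first $r$ variables to
$$|x|\big(\lambda^3D^{-1}p\pm\lambda^52^{O(k)}\big). \tag{A.4}$$
These values are positive, since all entries of $D^{-1}p$ are at least $\lambda2^{-O(k)}$. Each variable $j\ge r+2$ keeps a value of at least $x_j/3$. This follows from (5.2) for $j\le q$ and from (P5) for $j>q$. So column $r+1$ leaves the basis. We call $s_0$ and the columns $r+2,\dots,m$ of $B$ the *frame*. All frame variables have value at least $m^{-6}|x|/3$.

*The counter.* After this pivot, all tableau entries and reduced costs have absolute value at most $2^{O(k)}$. For $i\le r$, the entry of a column $a$ in row $i$ is $(B^{-1}a)_i-(B^{-1}a)_{r+1}d_i/d_{r+1}$. For $s_u$ and $s_v$, these entries are within $\lambda^52^{O(k)}$ of the targets, and the reduced cost of $s_u$ is at least $1/(3m)$.

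All other nonbasic columns are ordinary. For the discarded vectors, which include $B_0$ by (P2), this is (P4). For column $r+1$ of $B$, it follows from $|f|=x_1/x_{r+1}\ge m^{-6}$. The first tableau entry of an ordinary column is $f(a)\pm\lambda2^{O(k)}$, so it has absolute value at least $2^{-k-1}$.

Drop the frame variables and their rows, and use the reduced costs as the objective. Multiply the remaining $r$ rows by $D$. Then divide the right-hand side by $\lambda^3|x|$, which turns it into $p\pm\lambda2^{O(k)}$ by (A.4). Finally, divide each column and its cost by the factor in the following table.

| Column | Factor | Result, up to $\lambda2^{O(k)}$ | Role |
|---|---|---|---|
| $s_u$ | $\lambda^2$ | $e_2$ | copy of $u$ |
| $s_v$ | $\lambda$ | $M_v$ | copy of $v$ |
| column 1 of $B$ | $1/\lambda$ | $e_1$ | copy of $x^-_{(0,-)}$ |
| column 2 of $B$ | $1$ | $e_2$ (exactly) | $u'$ |
| column $i$ of $B$, $3\le i\le r$ | $1$ | $e_i$ | copy of the $i$-th initial basic variable |
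| ordinary, with first entry $\alpha$ | $\lvert\alpha\rvert/\lambda$ | $\pm e_1$ | copy of $x^-_{(0,\mp)}$ |

Scale the objective such that $s_u$ has cost 1. All other factors are at least $\lambda$, so all other costs have absolute value at most $\lambda2^{O(k)}$. The result is a $\lambda2^{O(k)}$-blow-up of the counter. No variable has entered twice, and $s_u$ and the $s_v$ have not entered at all. For large $C$, Lemma 3.4 therefore provides a run of at least $2^{k+1}$ pivots.

In the original scale, the at most $r$ nonzero variables outside the frame have value at most $\lambda2^{O(k)}|x|$ during this run. The frame variables thus change by at most $\lambda2^{O(k)}|x|$ and remain positive. Hence this is a run of the whole program. The bound on the sum of the variables follows from (P1) and (P5). ∎

*Proof of Lemma 5.5.* We first ignore the costs. Let $\omega_S$ be the density of the vectors in the positions $S$ with respect to the standard Gaussian measure. We show that $\|\omega_S\|_2^2\le m^{17|S|}$.

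This suffices for the following reason. Given the vectors and the coins, the costs are independent and have density at most $m^{60}/2$. By Lemma 5.1, we get $\psi_S\le(10m^{62})^{|S|}\omega_S$, and thus
$$\int\psi_S^2\,d\mu^S=\int\psi_S\,d\nu\le(10m^{62})^{|S|}\|\omega_S\|_2^2\le m^{80|S|}.$$

Let $S_0$ be the set of positions in $S$ that belong to the walk. If $S=S_0$, then $\omega_S\le1$. Otherwise, by Jensen's inequality, it is enough to prove $\|\omega_S\|_2^2\le m^{17(|S_0|+1)}$ in the case that $S$ contains all special positions.

Let $\eta(B;s)$ be the density of the special vectors $s=(s_i)$ given the final state $B$, relative to the Gaussian measure and set to 0 unless $|P_Us_i|\le2q$ for all $i$. By (5.1), it depends on $s$ only through the vectors $P_Us_i$, and
$$\eta\le\big(\lambda^{-5q}e^{2q^2}\big)^{8k+6}\le e^{k^6}.$$
If $|S_0|\ge k^6$, then $\|\omega_S\|_2^2\le e^{k^6}$ already proves the claim. So assume that $|S_0|<k^6$.

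*Step 1: Reduction to the final state.* There is an interval of $L$ consecutive steps that avoids $S_0$. By (P2) and Lemma 4.3, whatever happens before this interval, the state at its end has distribution at most $2\pi$. At the cost of a factor 2, we may thus assume that the walk after the interval is stationary and independent of the vectors drawn before it.

Every vector drawn after the interval either is discarded in some step or belongs to $B$. Label the columns of $B$ in a uniformly random order. There are at most $(T+m)^{|S_0|}$ ways to assign distinct steps and labels to the positions of $S_0$ after the interval. By Lemma 4.1, the discarded vectors are Gaussians independent of $B$, and hence of $s$. Summing over the assignments gives
$$\|\omega_S\|_2\le2(T+m)^{|S_0|}\max_{j\le|S_0|}\|\tilde\omega_j\|_2,$$
where $\tilde\omega_j$ is the joint density of $j$ labeled columns of $B\sim\pi$ and of $s$, with $s$ weighted according to $\eta(B;\cdot)$.

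Extend $\eta$ to arbitrary Gaussian matrices by first correcting the signs of their columns. Summing over the signs of the $j$ columns yields
$$\|\tilde\omega_j\|_2^2\le4^j\,\mathbb E\big[\eta(G;s)\,\eta(G';s)\big]. \tag{A.5}$$
Here $G$ and $G'$ are Gaussian matrices that share $j$ columns and are otherwise independent, and $s$ consists of independent standard Gaussian vectors.

*Step 2: The two subspaces are almost orthogonal.* Let $U$ and $U'$ be the subspaces that belong to $G$ and $G'$. Condition on $G'$, and fix any $m-q$ columns of $G$. Their orthogonal complement is a uniformly random $q$-dimensional subspace of a fixed space of dimension at least $m-j\ge m/2$. Write it as the span of $q$ Gaussian vectors in that space and apply (F1) with $t=k^{7/2}$. Except with probability $2e^{-k^7/2}$, its projection to $U'$ has norm at most
$$\frac{2\sqrt q+t}{\sqrt{m/2}-\sqrt q-t}\le\rho:=k^{-6}.$$
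A union bound over the choice of the columns gives $\Pr[\|P_UP_{U'}\|>\rho]\le2m^qe^{-k^7/2}\le e^{-k^6}$. Since $\eta\le e^{k^6}$ and $\eta$ integrates to at most 1, this event contributes at most 1 to the expectation in (A.5).

*Step 3: Almost orthogonal subspaces are almost independent.* Suppose that $\|P_UP_{U'}\|\le\rho$. In orthonormal coordinates, the covariance matrix of $(P_Us_i,P_{U'}s_i)$ has its eigenvalues in $[1-\rho,1+\rho]$. Where both components have norm at most $2q$, the joint density therefore exceeds the product of its marginals by a factor of at most
$$(1-\rho)^{-q}e^{4\rho q^2}\le e^{6/k^2}.$$
Over all $8k+6$ special vectors, this factor is at most 2. Hence the conditional expectation of $\eta(G;s)\eta(G';s)$ is at most 2.

The expectation in (A.5) is thus at most 3, and $\|\omega_S\|_2^2\le12(2T+2m)^{2|S_0|}\le m^{17(|S_0|+1)}$. ∎

*Proof of Theorem 1.1.* By Lemmas 5.1 and 5.3 and Markov's inequality, the total mass of $\nu$ is at least $1-1/m$, except for initial data of probability $o(1)$. Fix such initial data.

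Among the columns with index larger than $3m$, choose $N$ disjoint pools of size $n_1:=m^{91}$, one for each position of the pattern. A *transversal* selects one column from each pool. Let $\psi$ be the density of $\nu$ with respect to $\mu^N$, and let $Z$ be the average of $\psi$ over all transversals.

The fraction of pairs of transversals that agree exactly in the positions $S$ is at most $n_1^{-|S|}$. For such a pair, the expected product of the two values of $\psi$ is $\int\psi_S^2\,d\mu^S$. By Lemma 5.5,
$$\mathbb E[Z^2]\le\sum_Sn_1^{-|S|}m^{80|S|}=(1+m^{-11})^N=1+o(1).$$

Almost surely, every transversal with $\psi>0$ is a good pattern for some outcome of the coins, and we fix the first such outcome. Let $Z'\le Z$ be the part of $Z$ contributed by those transversals for which all remaining columns outside $K$ are ordinary.

Given the initial data and a fixed transversal, each remaining column was a standard Gaussian up to sign before normalization. For the first $3m$ columns, this uses Lemma 2.1. After normalization, its vector is, up to sign, a centered Gaussian with covariance $I+yy^\top\succeq I$. Since $f$ has norm at least $1/m$, the column fails to be ordinary with probability $O(m2^{-k})$. As $n$ is polynomial in $m$, we obtain $\mathbb E[Z']\ge1-o(1)$. By the Cauchy–Schwarz inequality,
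$$\Pr[Z'>0]\ge\frac{\mathbb E[Z']^2}{\mathbb E[Z^2]}\ge1-o(1).$$

If $Z'>0$, then Lemma 5.4 provides a run from the lexicographic basis with at least $2^{k+1}\ge2^{m^{1/20}}$ pivots.

The normalized right-hand side has norm at most $m^3$, so the variables sum to at most $m^{17}$ throughout this run. If the constraint $\sum_jx_j\le m^{20}$ is added, its slack variable therefore stays basic, and the run is unchanged. ∎
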